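# Finite Length of Majorize–Minimize Subspace Iterates for Convex Criteria in Finite Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper studies the convergence of the iterates of majorize–minimize (MM) subspace algorithms. Existing proofs need a unique minimizer or a Łojasiewicz inequality, and a convex criterion may have neither. We prove that, for every differentiable convex criterion on $\mathbb R^N$ that has a minimizer, the iterates converge to a minimizer along a path of finite length. The subspaces must satisfy a uniform angle condition, the curvature matrices must be bounded and uniformly positive definite, and the number of inner iterations is fixed. Subspaces, preconditioners and majorants may otherwise vary arbitrarily. The length is at most a multiple of the initial distance to the solution set, with a factor that depends only on $N$ and on the constants of the algorithm. The proof rests on a new geometric theorem on approximate projections onto nested convex sets. For convex functions with a minimizer, this theorem also removes the Łojasiewicz assumption from the abstract convergence theorems of Absil, Mahony and Andrews and of Attouch, Bolte and Svaiter. An example shows that the factor must grow at least exponentially with $N$, and that the result fails in infinite dimension.**

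*Index Terms*—**Block coordinate descent, convergence of iterates, convex optimization, quadratic majorization, self-contracted curves, subspace optimization, variable metric.**

## I. INTRODUCTION

Many image restoration methods estimate an image $x\in\mathbb R^N$ from data $y$ by minimizing a penalized least squares (PLS) criterion

$$F(x)=\|Hx-y\|^2+\lambda\sum_{c=1}^C\psi(\|V_cx-\omega_c\|),\qquad \lambda>0. \tag{1}$$

Here $H$ models the acquisition, the matrices $V_c$ extract local differences or transform coefficients, and $\psi$ is an edge-preserving potential. Convex potentials are a common choice. When $H$ has a kernel and $\psi$ has affine parts, the minimizers may form a continuum of different images.

Chouzenoux, Idier and Moussaoui [1] proposed to minimize (1) by the recurrence

$$x_{k+1}=x_k+D_ks_k, \tag{2}$$

where $D_k$ gathers a few search directions and $s_k$ comes from $J$ minimizations of quadratic majorants. They proved that $g_k=\nabla F(x_k)$ tends to zero for every $J\ge1$. Their analysis leaves much freedom: only one column of $D_k$ is constrained, and the preconditioner may change at every iteration.

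A vanishing gradient does not imply that the restored image settles, since the iterates could drift forever along the solution set. Convexity alone does not exclude such behavior. Bolte and Pauwels [2] constructed a smooth, convex, coercive function on which steepest descent with exact line search, a special case of (2), does not converge.

We show that this cannot happen with the MM stepsize. The property that matters is the *strong descent* inequality of [3],

$$F(x_k)-F(x_{k+1})\ge\sigma\|g_k\|\,\|x_{k+1}-x_k\|, \tag{3}$$

where $\sigma\in(0,1]$, with the convention that $x_{k+1}=x_k$ if $g_k=0$. For analytic $F$, a bounded sequence satisfying (3) converges [3]. We prove that, if $F$ is convex and differentiable on $\mathbb R^N$ with a nonempty set $X^*$ of minimizers, then (3) implies

$$\sum_{k\ge0}\|x_{k+1}-x_k\|\le\Gamma(N,\sigma)\operatorname{dist}(x_0,X^*), \tag{4}$$

where $\Gamma$ does not depend on $F$. To our knowledge, even the convergence of $(x_k)$ was not known under these assumptions.

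Section II reviews the available tools. Section III states the geometric theorem behind (4) and derives the convergence of MM subspace algorithms. Section IV applies the theorem to line search, proximal and block coordinate methods. Section V examines the role of the assumptions. The longer proofs are in the Appendix.

## II. EXISTING CONVERGENCE STRATEGIES

When $F$ is strongly convex, the MM subspace iterates converge linearly [4]. When the minimizer is not unique, three general strategies are available for descent methods. Table I compares them with the present one.

**TABLE I.** Ways of proving convergence of the iterates when a minimizer exists

| Strategy | Requirement on $F$ | Requirement on the steps |
|---|---|---|
| Fejér monotonicity [5]–[7] | Convex | Gradient or proximal steps, in a metric with summable variations |
| Łojasiewicz inequality [3], [8], [9] | Kurdyka–Łojasiewicz property | (3) or a variant, bounded iterates |
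| Self-contractedness [14]–[16] | Convex, finite dimension | Gradient or proximal steps, in a fixed metric |
| This paper | Convex, finite dimension | (3) or a variant |

### A. Fejér Monotonicity

A gradient step on a convex function increases the squared distance to a minimizer by at most the squared step length. This gives convergence of steepest descent with suitable inexact searches [5]. The argument extends to variable metrics whose variations obey a summability condition [6], [7]. The setting of [1] provides no such condition, since the subspace and the preconditioner can change abruptly at every iteration.

### B. Łojasiewicz Inequalities

The Kurdyka–Łojasiewicz (KL) property turns decrease of the criterion into finite length of the path [3], [8]. It was applied to MM subspace algorithms in [9] and to block coordinate methods in [10], [11]. Earlier work on coordinate descent treated convex functions with a special composite structure [12].

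The KL property holds for analytic and semialgebraic functions, convex or not. However, Bolte, Daniilidis, Ley and Mazet [13] constructed a $C^2$ convex function on $\mathbb R^2$ for which it fails. Moreover, the length bounds that it provides depend on the function.

### C. Self-Contracted Curves

A curve is self-contracted if its distance to any of its points is nonincreasing until that point is reached. Gradient curves of convex functions have this property. Manselli and Pucci [14] bounded the length of such curves through the mean width of the convex hull of their tails. This was extended to arbitrary self-contracted curves and sequences in [15], and applied to gradient and proximal algorithms in [16].

Sequences satisfying (3) need not be self-contracted. The closest work that we know is that of Daniilidis, Deville and Durand-Cartagena [17] on relaxations of self-contractedness. They obtain finite length in the plane, and in $\mathbb R^N$ when a relaxation parameter is small relative to $1/N$. They also show that a cone condition alone does not suffice in $\mathbb R^3$. Our result holds for every $N$ and every $\sigma>0$. Its proof borrows from [14] the idea of averaging over directions.

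## III. PROPOSED CONVERGENCE ANALYSIS

### A. MM Multidimensional Search

We write the algorithm of [1] for a general differentiable criterion $F:\mathbb R^N\to\mathbb R$. Fix an integer $J\ge1$ and $\theta\in(0,2)$. Starting from $z_k^0=x_k$, compute for $j=0,\dots,J-1$

$$\begin{cases}u_k^j=\displaystyle\arg\min_{u\in\operatorname{ran}D_k}\ \nabla F(z_k^j)^Tu+\tfrac12u^TA_k^ju,\\[2mm] z_k^{j+1}=z_k^j+\theta u_k^j,\end{cases} \tag{5}$$

and set $x_{k+1}=z_k^J$. Throughout the paper, $d_k=x_{k+1}-x_k$. We use the following assumptions.

**(H1)** $F$ is convex and differentiable, and its set $X^*$ of minimizers is nonempty.

**(H2)** The matrices $A_k^j$ are symmetric, with $\nu_0I\preceq A_k^j\preceq\nu_1I$ for some $\nu_1\ge\nu_0>0$. For all $u\in\mathbb R^N$,
$$F(z_k^j+u)\le F(z_k^j)+\nabla F(z_k^j)^Tu+\tfrac12u^TA_k^ju .$$

**(H3)** There is $\chi\in(0,1]$ such that, whenever $g_k\neq0$, the range of $D_k$ contains a vector $p_k\ne0$ with $-g_k^Tp_k\ge\chi\|g_k\|\|p_k\|$.

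The next estimates are essentially those of [1] and [9].

**Lemma 1:** Under Assumptions H2 and H3, with $\vartheta=\theta(1-\theta/2)$,

$$F(x_k)-F(x_{k+1})\ge\max\Big\{\frac{\vartheta\chi^2}{\nu_1}\|g_k\|^2,\ \frac{\vartheta\nu_0}{J\theta^2}\|d_k\|^2\Big\}. \tag{6}$$

In particular, (3) holds with

$$\sigma=\Big(1-\frac\theta2\Big)\chi\sqrt{\frac{\nu_0}{J\nu_1}}. \tag{7}$$

*Proof:* Let $q_j=(u_k^j)^TA_k^ju_k^j$. Optimality in (5) gives $\nabla F(z_k^j)^Tu_k^j=-q_j$. Hence H2 yields $F(z_k^j)-F(z_k^{j+1})\ge\vartheta q_j$.

Since $d_k=\theta\sum_ju_k^j$, we have $\sum_jq_j\ge\nu_0\|d_k\|^2/(J\theta^2)$. If $g_k\ne0$, comparing $u_k^0$ with the best multiple of $p_k$ gives
$$q_0\ge\frac{(g_k^Tp_k)^2}{p_k^TA_k^0p_k}\ge\frac{\chi^2}{\nu_1}\|g_k\|^2 .$$
If $g_k=0$, all the $u_k^j$ vanish. This proves (6), and the geometric mean of its two bounds gives (7). ∎

### B. A Length Bound for Nested Convex Sets

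For $\sigma\in(0,1]$, define

$$\varepsilon_0=\frac\sigma2,\qquad \varepsilon_m=\frac{\varepsilon_{m-1}}{96}\Big(\frac{\varepsilon_{m-1}^2}{64m}\Big)^m\quad(m\ge1), \tag{8}$$

$$\Gamma(N,\sigma)=\Big(\frac{32}{\sigma\varepsilon_N}\Big)^{1+(1+8/\varepsilon_N)^N}. \tag{9}$$

Our main result concerns a point that follows a shrinking convex set. Each move may go in any direction, provided that it is at most $1/\sigma$ times as long as necessary.

**Theorem 1:** Let $S_0\supset S_1\supset\dots\supset S_K$ be closed convex subsets of $\mathbb R^N$, and let $x_k\in S_k$ for $0\le k\le K$. Assume that numbers $\delta_k$ satisfy

$$\|x_{k+1}-x_k\|\le\delta_k\le\sigma^{-1}\operatorname{dist}(x_k,S_{k+1}),\qquad 0\le k<K. \tag{10}$$

Then

$$\sum_{k<K}\delta_k\le\varepsilon_N^{-1}\max_{k\le K}\operatorname{dist}(x_k,S_K) \tag{11}$$

and

$$\sum_{k<K}\delta_k\le\Gamma(N,\sigma)\operatorname{dist}(x_0,S_K). \tag{12}$$

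*Proof:* See Appendices A and B. ∎

*Remark 1:* For $\sigma=1$, the point $x_{k+1}$ is the projection of $x_k$ onto $S_{k+1}$. The sequence is then self-contracted, and a bound of the form (12) follows from [15]. Theorem 1 cannot be proved by summing the Hausdorff distances between consecutive sets. That sum can diverge for bounded nested convex sets, which is the mechanism of the counterexample in [13].

### C. Convergence of the Iterates

**Theorem 2:** Let Assumption H1 hold.

1. Every sequence satisfying (3) converges, and for all $k\ge0$,
$$\sum_{i\ge k}\|d_i\|\le\Gamma(N,\sigma)\operatorname{dist}(x_k,X^*). \tag{13}$$
2. Under Assumptions H2 and H3, the MM subspace iterates satisfy (13) with $\sigma$ given by (7). Their limit belongs to $X^*$, and $\sum_k\|g_k\|<\infty$.

*Proof:* The sets $S_i=\{x:F(x)\le F(x_i)\}$ are closed, convex and nested, and they contain $X^*$. If $g_i\ne0$ and $x\in S_{i+1}$, convexity and (3) give
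$$\|g_i\|\,\|x_i-x\|\ge F(x_i)-F(x)\ge\sigma\|g_i\|\,\|d_i\| .$$
So (10) holds with $\delta_i=\|d_i\|$. It also holds if $g_i=0$, since then $d_i=0$. Apply (12) to $x_k,\dots,x_K$ and let $K\to\infty$. This proves (13), hence convergence.

For the MM iterates, Lemma 1 gives (3). Convexity gives $F(x_k)-F(x_{k+1})\le\|g_k\|\|d_k\|$, so (6) implies $\|g_k\|\le\nu_1\|d_k\|/(\vartheta\chi^2)$. The gradient norms are therefore summable. A differentiable convex function has a continuous gradient, so the limit is a minimizer. ∎

Let us return to (1). Let $V$ be obtained by stacking the $V_c$. The Geman–Yang and Geman–Reynolds matrices used in [1] are

$$A_{\rm GY}=2H^TH+\frac\lambda aV^TV,\qquad A_{\rm GR}(x)=2H^TH+\lambda\sum_cw(\|V_cx-\omega_c\|)V_c^TV_c,$$

where $w(t)=\dot\psi(t)/t$ is extended by continuity at $0$.

**Corollary 1:** Let $F$ be given by (1), where $\psi$ is even, convex, $C^1$ and coercive, and $\ker H\cap\ker V=\{0\}$. Assume H3 and one of the following conditions.

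- $\dot\psi$ is $L$-Lipschitz, and $A_k^j=A_{\rm GY}$ with $0<a<1/L$.
- $\psi(\sqrt{\cdot})$ is concave, $0<w<\infty$ on $[0,\infty)$, and $A_k^j=A_{\rm GR}(z_k^j)$.

Then, for every $J\ge1$ and $\theta\in(0,2)$, the iterates have finite length and converge to a minimizer of $F$.

*Proof:* The criterion is convex, differentiable and coercive, so H1 holds. Both matrices are positive definite, and they satisfy the majorization inequality of H2 by [1, Lemma 1] (see also [18]). The inner iterations therefore do not increase $F$, and all the $z_k^j$ lie in one compact level set. The matrix $A_{\rm GY}$ is constant and $A_{\rm GR}$ is continuous, so the spectral bounds of H2 hold on that set. Theorem 2 applies. ∎

*Remark 2:* Assumption H3 follows from the condition on the first direction in [1]. In particular, it holds if $D_k$ contains $-P_kg_k$, where the $P_k$ are symmetric positive definite with bounded condition numbers. Thus Theorem 2 covers the memory gradient subspace $[-P_kg_k,d_{k-1}]$ with no relation between successive preconditioners.

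*Remark 3:* For semialgebraic potentials, such as the Huber and hyperbolic functions, convergence already follows from the approach of [9]. Corollary 1 needs no such structure, and Theorem 2 is not restricted to the form (1). In addition, (13) shows that the limit $\hat x$ satisfies $\|x_k-\hat x\|\le\Gamma\operatorname{dist}(x_k,X^*)$. Any rate of approach to the solution set is therefore a rate of convergence to $\hat x$.

### D. Local Extension to Nonconvex Criteria

Because (12) involves only the starting point, it traps the sequence near a cluster point. Convexity is then needed only locally, and only after a change of variables.

**Theorem 3:** Let $F$ be differentiable on $\mathbb R^N$, and let Assumptions H2 and H3 hold. Suppose that the MM subspace iterates have a cluster point $\bar x$ near which $F=G\circ\Phi$. Here $G:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\Phi$ is $C^1$ with a surjective Jacobian at $\bar x$. Then the iterates have finite length, $x_k\to\bar x$, and $\nabla F(\bar x)=0$.

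*Proof:* See Appendix C. ∎

## IV. APPLICATION TO OTHER DESCENT METHODS

### A. Line Search Methods

**Corollary 2:** Let Assumption H1 hold. Consider a sequence that stops if $g_k=0$ and otherwise takes a step $d_k\neq0$ with
$$-g_k^Td_k\ge\chi\|g_k\|\|d_k\|,\qquad F(x_{k+1})\le F(x_k)+c_1g_k^Td_k,$$
where $\chi\in(0,1]$ and $c_1\in(0,1)$. Then the sequence has finite length. If also $g_{k+1}^Td_k\ge c_2g_k^Td_k$ with $c_2\in(0,1)$, its limit is a minimizer.

*Proof:* Inequality (3) holds with $\sigma=c_1\chi$, so Theorem 2 applies. The last condition gives $(1-c_2)\chi\|g_k\|\le\|g_{k+1}-g_k\|$. The right-hand side tends to zero by continuity of $\nabla F$. ∎

This covers Wolfe line searches along Newton or quasi-Newton directions, as long as the matrices used are positive definite with bounded condition numbers. The gradient need not be Lipschitz.

### B. Proximal and Block Coordinate Methods

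Attouch, Bolte and Svaiter [8] proved convergence for KL functions from a sufficient decrease condition and a relative error condition. For convex functions with a minimizer, these two conditions suffice.

**Theorem 4:** Let $F:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and assume that it has a minimizer. Let $F(x_0)<\infty$ and $\alpha,\beta>0$. Assume that, for all $k\ge0$,

$$F(x_{k+1})+\alpha\|d_k\|^2\le F(x_k),\qquad \operatorname{dist}\big(0,\partial F(x_{k+1})\big)\le\beta\|d_k\|. \tag{14}$$

Then $(x_k)$ has finite length and converges to a minimizer of $F$.

*Proof:* See Appendix D. ∎

As an application, split $x$ into blocks $x^1,\dots,x^B$ and let
$$F(x)=f(x)+\sum_{b=1}^Br_b(x^b).$$
Here $f$ is convex with an $L$-Lipschitz gradient, and the $r_b$ are proper, lower semicontinuous and convex. One sweep of the cyclic variable metric forward–backward method [10], [11] computes, for $b=1,\dots,B$,

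$$x_{k+1}^b=\arg\min_u\ r_b(u)+\nabla_bf(z_{k,b})^T(u-x_k^b)+\tfrac12(u-x_k^b)^TA_{k,b}(u-x_k^b), \tag{15}$$

where $z_{k,b}=(x_{k+1}^1,\dots,x_{k+1}^{b-1},x_k^b,\dots,x_k^B)$.

**Corollary 3:** Assume that this function $F$ has a minimizer and that $F(x_0)<\infty$. Let the $A_{k,b}$ be arbitrary symmetric matrices with $(L/2+\alpha)I\preceq A_{k,b}\preceq\nu I$, for fixed $\alpha,\nu>0$. Then the iterates (15) have finite length and converge to a minimizer.

*Proof:* Optimality in (15) reads $-\nabla_bf(z_{k,b})-A_{k,b}d_k^b\in\partial r_b(x_{k+1}^b)$. With the descent lemma for $f$, it shows that updating block $b$ decreases $F$ by at least $\alpha\|d_k^b\|^2$. It also shows that the vector with blocks
$$\nabla_bf(x_{k+1})-\nabla_bf(z_{k,b})-A_{k,b}d_k^b$$
belongs to $\partial F(x_{k+1})$. Its norm is at most $(L\sqrt B+\nu)\|d_k\|$, so (14) holds. ∎

For $B=1$, Corollary 3 dispenses in finite dimension with the summability conditions of Section II-A. For $r_b=0$ and $A_{k,b}=LI$, it gives convergence of the iterates of cyclic coordinate gradient descent for every convex function that has an $L$-Lipschitz gradient and a minimizer.

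## V. ROLE OF THE ASSUMPTIONS

### A. Influence of the Dimension

The constant (9) is very large, and we do not claim that it is sharp. However, exponential growth in $N$ cannot be avoided, even for quadratic criteria.

**Proposition 1:** Let $F(x)=\frac12\sum_{i=1}^N64^{-i}(x^{(i)})^2$ and $x_0=e_1$, so that $\operatorname{dist}(x_0,X^*)=1$. Take $J=\theta=1$ and $A_k^0=I$. There are directions satisfying H3 with $\chi=1/10$ for which $\sup_k\|x_k\|\ge2^{N-1}$. In $\ell^2$, the same construction gives an unbounded sequence.

*Proof:* See Appendix E. ∎

In a Hilbert space, the iterates may therefore fail to converge even weakly. In particular, no dimension-free argument of Fejér type can prove Theorem 2.

### B. Influence of the Angle Condition

Assumption H3 cannot be weakened to the classical requirement $\sum_k\chi_k^2=\infty$ on the successive cosines. On $\mathbb R^2$, take
$$F(x)=\tfrac12\max(\|x\|-1,0)^2,\qquad \|x_0\|=2,\qquad J=\theta=1,\qquad A_k^0=I.$$
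Use a single direction, tilted counterclockwise around the origin, whose cosine with $-g_k$ is $\chi_k=1/(2\sqrt{k+1})$.

Let $h_k=\|x_k\|-1$. The radial component of the step and the MM decrease give
$$(1-\chi_k^2)h_k\le h_{k+1}\le(1-\chi_k^2)^{1/2}h_k .$$
Thus $h_k\to0$, while $h_k$ stays above a positive multiple of $(k+1)^{-1/4}$. The polar angle increases by amounts of order $\chi_kh_k$, which tend to zero and have an infinite sum. Every point of the unit circle is a cluster point.

### C. Exact Search and Nonconvexity

The constant (7) is positive for every fixed $J$, but tends to zero as $J\to\infty$. Theorem 2 does not extend to exact minimization over the subspace, by the counterexample of [2]. Truncating the search was motivated in [1] by its low cost. For general convex criteria, it also provides a guarantee that the exact search lacks.

Convexity cannot simply be dropped either. A gradient trajectory of a smooth nonconvex function may already spiral toward a whole circle [3].

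## VI. CONCLUSION

We have bounded the length of sequences of approximate projections onto nested convex sets in $\mathbb R^N$, for every fixed approximation factor. As a result, the MM subspace algorithm converges to a single minimizer of any differentiable convex criterion that has one, under uniform angle and curvature bounds and for any fixed number of inner iterations. The same theorem gives convergence of line search, variable metric proximal and cyclic block coordinate methods under the conditions of Section IV, without a Łojasiewicz inequality.

At the dimensions met in imaging, the bound is only qualitative. The true growth of the best constant, between the lower bound of Proposition 1 and the upper bound (9), remains open.

## APPENDIX

### A. A Lemma on Separating Affine Functions

Each step in Theorem 1 provides an affine function that is positive at the current point and nonpositive at all later points. The following lemma finds one such function whose value at some point of the path is proportional to the *total* length. The tolerance in (17) is what allows an induction on the dimension.

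**Lemma 2:** Let $E$ be a Euclidean space of dimension $m\ge0$. Let $K\ge1$ and $\delta_0,\dots,\delta_{K-1}>0$, and set $t_k=\sum_{i<k}\delta_i$ and $T=t_K$. For $0\le k<K$, let $x_k,n_k\in E$ satisfy $\|n_k\|\le1$ and $\|x_j-x_k\|\le|t_j-t_k|$. Define

$$a_k(x)=\sigma\delta_k+n_k^T(x-x_k), \tag{16}$$

and assume that

$$a_k(x_j)\le\varepsilon_m(t_j-t_k),\qquad 0\le k<j<K. \tag{17}$$

Then $a_k(x_i)\ge\varepsilon_mT$ for some $i,k\in\{0,\dots,K-1\}$.

*Proof:* If $m=0$, then $a_k\equiv\sigma\delta_k$. For $K\ge2$, (17) would give $\sigma\delta_0\le\sigma\delta_0/2$. Hence $K=1$, and the claim holds.

Let $m\ge1$ and assume the lemma in dimension $m-1$. Put
$$\eta=\frac{\varepsilon_{m-1}}2,\qquad \rho=\Big(\frac{\eta^2}{16m}\Big)^m ,$$
so that $\varepsilon_m=\eta\rho/48$ and $\eta\le\sigma\le1$.

A *block* is a nonempty set $W$ of consecutive indices, and its length is $\ell_W=\sum_{k\in W}\delta_k$. Call $W$ *flat* if some unit vector $e$ satisfies $|n_k^Te|\le\eta$ for all $k\in W$.

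*1) Flat blocks.* Let $W$ be flat, and let $\Pi$ be the orthogonal projection onto $e^\perp$. Define $a_k'$ by (16) from the vectors $\Pi x_k$ and $\Pi n_k$. For $j,k\in W$,

$$|a_k'(\Pi x_j)-a_k(x_j)|=|n_k^Te|\,|e^T(x_j-x_k)|\le\eta|t_j-t_k|. \tag{18}$$

Since $\varepsilon_m+\eta\le\varepsilon_{m-1}$, the projected data on $W$ satisfy the hypotheses in dimension $m-1$. Thus $a_k'(\Pi x_i)\ge2\eta\ell_W$ for some $i,k\in W$, and (18) gives

$$a_k(x_i)\ge\eta\ell_W. \tag{19}$$

*2) Decomposition.* Starting from index $0$, repeatedly remove the shortest initial block that is not flat. Call the removed blocks *complete*. What remains at the end is empty or flat. If its length is at least $T/2$, then (19) proves the lemma, because $\eta/2\ge\varepsilon_m$. We may therefore assume that the complete blocks have total length at least $T/2$.

Every complete block $W$ contains indices $i,k$ such that

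$$a_k(x_i)\ge\eta\ell_W/2. \tag{20}$$

Indeed, if its last index $k$ has $\delta_k\ge\ell_W/2$, take $i=k$. Otherwise, deleting that index leaves a flat block of length at least $\ell_W/2$, and (19) applies. Fix such a pair and write $y_W=x_i$.

*3) Each complete block provides many slopes.* Since $W$ is not flat, we can choose $j_1,\dots,j_m\in W$ successively so that each $n_{j_l}$ is at distance more than $\eta$ from the span of the preceding ones. To do so, test a unit vector orthogonal to that span. Hence $|\det(n_{j_1},\dots,n_{j_m})|\ge\eta^m$.

With $k$ as in (20), consider the affine functions

$$b=\frac12a_k+\sum_{l=1}^m\mu_la_{j_l},\qquad 0\le\mu_l\le\frac{\eta}{8m}. \tag{21}$$

Their coefficients are nonnegative and sum to at most $1$. By (16), $a_j(y_W)\ge-\ell_W$ for all $j\in W$. Therefore

$$b(y_W)\ge\frac{\eta\ell_W}4-\frac{\eta\ell_W}8=\frac{\eta\ell_W}8. \tag{22}$$

The gradients of the functions (21) fill a parallelepiped $\Omega_W$. It lies in the unit ball and has volume at least $(\eta^2/(8m))^m=2^m\rho$.

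*4) A common slope.* The unit ball has volume at most $2^m$. Thus the mean over this ball of the function
$$v\mapsto\sum_{W\text{ complete}}\ell_W\mathbf 1_{\Omega_W}(v)$$
is at least $\rho T/2$. Choose $v$ at which the function is at least $\rho T/2$.

Let $W_1,\dots,W_r$ be the complete blocks with $v\in\Omega_W$, in increasing order. For each of them, choose a function $b_s$ of the form (21) with gradient $v$, and write $y_s=y_{W_s}$. By (22),

$$\sum_{s=1}^rb_s(y_s)\ge\frac{\eta\rho T}{16}=3\varepsilon_mT. \tag{23}$$

*5) Telescoping.* Let $\zeta_s=t_{\min W_s}$ for $s\le r$, and let $\zeta_{r+1}=T$. The index of $y_{s+1}$ exceeds all the indices of $W_s$. Hence (17) gives $b_s(y_{s+1})\le\varepsilon_m(\zeta_{s+2}-\zeta_s)$ for $s<r$, and so

$$\sum_{s=1}^{r-1}b_s(y_{s+1})\le2\varepsilon_mT. \tag{24}$$

The functions $b_s$ have the same gradient, so each difference $b_{s+1}-b_s$ is constant. Evaluating it at $y_{s+1}$ and using (23) and (24), we obtain
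$$b_r(y_1)=b_1(y_1)+\sum_{s=1}^{r-1}\big(b_{s+1}(y_{s+1})-b_s(y_{s+1})\big)\ge\varepsilon_mT .$$
Finally, $b_r$ is a nonnegative combination of the $a_k$ with total weight at most $1$. Thus $a_k(y_1)\ge\varepsilon_mT$ for some $k$. ∎

### B. Proof of Theorem 1

Write $S=S_K$ and $\varepsilon=\varepsilon_N$. If $\delta_k>0$, then $x_k\notin S_{k+1}$. Let $n_k$ be the unit vector pointing from the projection of $x_k$ onto $S_{k+1}$ toward $x_k$. By convexity and (10),
$$n_k^T(x-x_k)\le-\operatorname{dist}(x_k,S_{k+1})\le-\sigma\delta_k,\qquad x\in S_{k+1}.$$
So the function $a_k$ of (16) is nonpositive on $S$ and at every $x_j$ with $j>k$.

If $\delta_k=0$, then $x_{k+1}=x_k$. We discard these indices and relabel the others, which changes neither the starting point nor $T=\sum_k\delta_k$. We may assume that $T>0$. Lemma 2 now applies to every block of indices. Since $a_k$ is $1$-Lipschitz and nonpositive on $S$, we have $a_k(x)\le\operatorname{dist}(x,S)$ for all $x$. Lemma 2, applied to all the indices, therefore gives (11).

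To prove (12), let $R=\operatorname{dist}(x_0,S)$. Since $\|x_k-x_0\|\le t_k$,

$$\sigma\delta_k-t_k\le a_k(x_0)\le R. \tag{25}$$

In particular $R>0$, and

$$t_{k+1}\le\frac2\sigma(R+t_k). \tag{26}$$

We cut the path at geometrically growing lengths. Set $Q=8/\varepsilon$, $k_0=0$ and $\tau_0=R$. As long as $T\ge Q\tau_{s-1}$, let $k_s$ be the first index with $t_{k_s}\ge Q\tau_{s-1}$, and put $\tau_s=t_{k_s}$. Let $r\ge0$ be the last value of $s$ so defined. By (26),

$$Q\tau_{s-1}\le\tau_s\le\frac{4Q}\sigma\tau_{s-1}\quad(1\le s\le r),\qquad T<Q\tau_r. \tag{27}$$

It remains to bound $r$. For $1\le s\le r$, the block $\{k_{s-1},\dots,k_s-1\}$ has length at least $\tau_s-\tau_{s-1}\ge\tau_s/2$. By Lemma 2, it contains indices $i_s,j_s$ with $a_{j_s}(x_{i_s})\ge\varepsilon\tau_s/2$. The vector $v_s=(x_{i_s}-x_0)/\tau_s$ lies in the unit ball. By (25),
$$n_{j_s}^Tv_s=\frac{a_{j_s}(x_{i_s})-a_{j_s}(x_0)}{\tau_s}\ge\frac\varepsilon2-\frac R{\tau_s}\ge\frac{3\varepsilon}8 .$$
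For $s'>s$, we have $i_{s'}>j_s$, so $a_{j_s}(x_{i_{s'}})\le0$. Using (25) again,
$$n_{j_s}^Tv_{s'}\le\frac{t_{j_s}}{\tau_{s'}}\le\frac1Q=\frac\varepsilon8 .$$

The points $v_1,\dots,v_r$ are thus at mutual distances at least $\varepsilon/4$. The open balls of radius $\varepsilon/8$ around them are disjoint and lie in the ball of radius $1+\varepsilon/8$. Comparing volumes gives $r\le(1+8/\varepsilon)^N$. Finally, (27) yields $T\le(4Q/\sigma)^{r+1}R$, which proves (12). ∎

### C. Proof of Theorem 3

By Lemma 1, $F(x_k)$ is nonincreasing, so it tends to $F(\bar x)$. Then (6) shows that $g_k\to0$ and $d_k\to0$. The gradient is continuous near $\bar x$, so $\nabla F(\bar x)=0$.

Choose a closed ball $U$ of radius $R>0$ centered at $\bar x$, and constants $0<\kappa_0\le\kappa_1$, such that on $U$:

- $F=G\circ\Phi$ and $\nabla F=\Phi'^T\nabla G(\Phi)$;
- $\Phi$ is $\kappa_1$-Lipschitz;
- $\|\Phi'(x)^Tv\|\ge\kappa_0\|v\|$ for all $v\in\mathbb R^n$.

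The sets $S_k=\{\xi:G(\xi)\le F(x_k)\}$ are closed, convex and nested, and they contain $\Phi(\bar x)$. Let $x_k,x_{k+1}\in U$. If $g_k\ne0$, convexity of $G$ and (3) give
$$\operatorname{dist}(\Phi(x_k),S_{k+1})\ge\frac{F(x_k)-F(x_{k+1})}{\|\nabla G(\Phi(x_k))\|}\ge\sigma\kappa_0\|d_k\| .$$
If $g_k=0$, then $d_k=0$. In both cases the points $\Phi(x_k)$ satisfy (10), with $\delta_k=\kappa_1\|d_k\|$ and with $\sigma$ replaced by $\sigma\kappa_0/\kappa_1$. Let $\Gamma'=\Gamma(n,\sigma\kappa_0/\kappa_1)$. Theorem 1 gives

$$\sum_{i=k}^{K-1}\|d_i\|\le\Gamma'\|x_k-\bar x\|\quad\text{whenever }x_k,\dots,x_K\in U. \tag{28}$$

Choose $k$ such that $(1+\Gamma')\|x_k-\bar x\|\le R/2$ and $\|d_i\|\le R/2$ for all $i\ge k$. If $x_k,\dots,x_K\in U$, then (28) gives $\|x_K-\bar x\|\le R/2$, so $x_{K+1}\in U$. By induction, (28) holds for every $K\ge k$. The sequence has finite length, and its limit is its cluster point $\bar x$. ∎

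### D. Proof of Theorem 4

Call an index $k\ge1$ *long* if $\|d_k\|>\|d_{k-1}\|/2$, and let $k_1<k_2<\cdots$ be the long indices. At every other index $k\ge1$, the step length is at most half the preceding one. Hence the steps before $k_1$ have total length at most $2\|d_0\|$, and this bounds the whole length if there is no long index. Likewise, the steps from $k_s$ until just before the next long index, or all the steps from $k_s$ if there is none, have total length at most $\delta_s=2\|d_{k_s}\|$.

Let $k$ be long. By (14), there is $v\in\partial F(x_k)$ with $\|v\|\le2\beta\|d_k\|$. If $F(x)\le F(x_{k+1})$, then
$$\alpha\|d_k\|^2\le F(x_k)-F(x)\le\|v\|\,\|x_k-x\| ,$$
and so $\|x_k-x\|\ge\alpha\|d_k\|/(2\beta)$.

For each $r$ such that $k_r$ exists, Theorem 1 therefore applies to the points $x_{k_1},\dots,x_{k_r},x_{k_r+1}$, their sublevel sets and the numbers $\delta_1,\dots,\delta_r$, with $\sigma=\min\{1,\alpha/(4\beta)\}$. It gives
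$$\sum_{s\le r}\delta_s\le\Gamma(N,\sigma)\operatorname{dist}(x_{k_1},\arg\min F).$$
The bound does not depend on $r$, so the sequence has finite length. Let $\hat x$ be its limit. By (14), there are subgradients at the $x_k$ that tend to zero. The graph of $\partial F$ is closed, so $0\in\partial F(\hat x)$. ∎

### E. Proof of Proposition 1

Since $\nabla^2F\preceq I$, Assumption H2 holds. The construction proceeds in stages $i=1,\dots,N-1$. Stage $i$ starts at a point with $x^{(i)}\ge2^{i-1}$ and $x^{(j)}=0$ for $j>i$. Writing $g=\nabla F(x)$, it uses the single direction
$$p=-g+4\|g\|e_{i+1},$$
and it ends as soon as $x^{(i+1)}\ge2^i$. We claim that throughout the stage

$$x^{(i+1)}\ge0,\qquad x^{(i)}+\tfrac13x^{(i+1)}\ge2^{i-1}. \tag{29}$$

This holds at the start. Suppose that it holds and that $x^{(i+1)}<2^i$. Then $x^{(i)}\ge2^{i-1}/3$, so
$$0\le g^{(i+1)}\le\tfrac6{64}g^{(i)}\le\tfrac18\|g\| .$$
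It follows that $-g^Tp\ge\|g\|^2/2$ and $\|p\|\le5\|g\|$, which gives H3 with $\chi=1/10$.

The MM stepsize is $s=-g^Tp/\|p\|^2\ge1/50$. The step increases $x^{(i+1)}$ by at least $3s\|g\|$ and decreases $x^{(i)}$ by at most $s\|g\|$. It leaves the later coordinates at zero. Hence (29) is preserved.

During the stage, $\|g\|\ge64^{-i}2^{i-1}/3$. The stage therefore ends after finitely many steps, at a point where stage $i+1$ can start. After the last stage, $x^{(N)}\ge2^{N-1}$, and we continue with $p=-g$. In $\ell^2$ there is no last stage, and the sequence is unbounded. ∎
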